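# How many neighbours does a smoother need? A sharp threshold for $L^1$-convergence in non-parametric state space models

Claude

*Autonomous unpublished manuscript*

**Abstract** We study filtering and smoothing when the transition kernel is replaced by a $k$-nearest neighbour estimate computed from one learning trajectory. The state space is a cube or a torus. The transition and emission densities are bounded above and below and are Lipschitz in the state, and the emission density is estimated at a polynomial rate. We keep $k$ fixed, so that the estimate of the kernel is inconsistent. Let $\mathcal I$ be the mutual information rate between states and observations. If $\log k>\mathcal I$, the filtering and smoothing densities nevertheless converge in $L^1$, in mean over the observations, at a polynomial rate and uniformly in the horizon. If $\log k<\mathcal I$, this convergence fails, and it fails for every finite chain with $k$ successors per state. Below the threshold, for $k\ge2$ and under an explicit further condition, time averages of the learned smoother converge to those of a smoother with a tempered likelihood.

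**Keywords** Analog method · Filter stability · Mutual information · Nearest neighbours · Smoothing · State space models

**AMS Classifications** 62M20 · 62G20 · 60K37 · 94A17

## 1 Introduction

In a state space model, a Markov chain $\{S_t\}$ is seen through noisy observations $\{Y_t\}$, and one wants the conditional law of the states. An unknown model can be estimated if both components have been recorded during a learning period of length $n$. A typical example is the reconstruction of past waves from a long wind record and a few years of joint measurements.

Monbet et al. (2008) insert kernel estimates of the transition and emission densities in the forward–backward recursions. They bound the $L^1$ error of the smoothing densities, uniformly in the horizon, by the uniform errors of the two estimates. Later results also control the posterior through the error on the model (De Castro et al. 2017; Cantelobre et al. 2024). This approach needs a consistent estimate of the transition kernel. For local averaging, that means a number of neighbours tending to infinity (Stone 1977).

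Practitioners often use only a few nearest neighbours, or *analogs* (Lall and Sharma 1996; Lguensat et al. 2016, 2017). The recursions can then be run on the learning states themselves, with $kn$ transitions per step instead of $n^2$. We know of no earlier result on how large $k$ must be.

We answer this question for models whose densities are bounded above and below and Lipschitz in the state, given an estimate of the emission density with a polynomial uniform rate. Let $\mathcal I$ be the mutual information rate of the two processes.

- If $k>e^{\mathcal I}$ is fixed, the mean $L^1$ error of the filtering and smoothing densities decays polynomially in $n$, uniformly over all dates and horizons (Theorem 1).
- If $k<e^{\mathcal I}$, it does not tend to zero, and no other chain with $k$ successors per state gives a consistent smoother (Theorem 2). Nearest neighbours thus reach the smallest possible branching, except perhaps when $e^{\mathcal I}$ is an integer.
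- If $2\le k<e^{\mathcal I}$, long time averages behave as if the likelihood had been raised to an explicit power $\beta<1$, provided that no constant trajectory fits the data as well as this tempered smoother (Theorem 3).

The threshold extends to unequal weights bounded below, with their mean entropy in place of $\log k$.

The comparison of an entropy with an information rate is classical in soft covering (Wyner 1975; Han and Verdú 1993) and trellis coding (Viterbi and Omura 1974). Theorem 3 is a counterpart of the freezing of polymers on trees (Derrida and Spohn 1988). In filtering, the closest result is that of Sen and Thiery (2019), who show that particle filters interacting along a graph of bounded degree are stable when its spectral gap is large enough. All these constructions draw fresh randomness at each time step. Here a single random graph, built from dependent data, is reused for an unlimited time, and its transition matrix satisfies no Doeblin condition. The main work is to prove that the learned model forgets its boundary conditions before its errors accumulate.

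Section 2 defines the estimates. Section 3 treats horizons of polynomial length, and Sect. 4 removes the restriction on the horizon. Section 5 studies the regime below the threshold. Section 6 gives an example.

## 2 Problem statement

### 2.1 State space model

The state space $\mathcal S$ is $[0,1]^d$ or the torus $(\mathbb R/\mathbb Z)^d$, with Lebesgue measure. The chain $\{S_t\}$ is stationary, with transition density $a(s'|s)$ and marginal density $f$. Given the chain, the $Y_t$ are independent, with densities $b(\cdot|S_t)$ with respect to a probability measure $\nu$. We write $p(y_1^T)$ for the density of $Y_1^T=(Y_1,\dots,Y_T)$, and $f_{t|T}$ for the density of $S_t$ given $Y_1^T$. We always assume:

$[\mathcal A]$ There is $\kappa>1$ such that $\kappa^{-1}\le a,b\le\kappa$, and the functions $a$ and $b(y|\cdot)$ are $\kappa$-Lipschitz for every $y$.

Then $f$ has the same properties. We use three standard facts.

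**(P1)** For positive functions $g_u$, let $z_{s,t}=E\prod_{u=s+1}^t g_u(S_u)$. Then $\kappa^{-2}\le z_{s,u}/(z_{s,t}z_{t,u})\le\kappa^2$ for $s<t<u$. This holds because $\kappa^{-2}\le a/f\le\kappa^2$, and it applies in particular to $p$.

**(P2)** Tilt the law of the chain by $\prod_u g_u(S_u)$. Deleting the factors with $|u-t|\ge N$ changes the law of $S_t$ by $O((1-\kappa^{-2})^N)$ in total variation. Indeed, the forward and backward kernels of the tilted chain have Dobrushin coefficient at most $1-\kappa^{-2}$ (see Künsch 2001; Monbet et al. 2008).

**(P3)** Consider a Markov chain with Dobrushin coefficient at most $1-\varepsilon$. If a function $\Phi$ of $m$ consecutive values varies by at most $D$ in each argument, then $P(|\Phi-E\Phi|>u)\le2e^{-cu^2/m}$, where $c>0$ depends only on $\varepsilon$ and $D$ (Paulin 2015).

The mutual information and its rate are
$$\mathcal I_T=T\,E\log b(Y_1|S_1)-E\log p(Y_1^T),\qquad \mathcal I=\lim_{T\to\infty}\mathcal I_T/T. \tag{1}$$
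Subadditivity and (P1) give $T\mathcal I\le\mathcal I_T\le T\mathcal I+2\log\kappa$.

### 2.2 Nearest neighbour estimates

The learning sequence $(\hat s_1^n,\hat y_1^n)$ is a copy of the process, independent of the observed sequence $Y$. List the learning states in a uniformly random order as $x=(x_1,\dots,x_n)$. Let $\sigma(j)$ be the index of the state which follows $x_j$ in time, the last state being followed by the first. Thus $\sigma$ is a cyclic permutation of $[n]=\{1,\dots,n\}$.

Let $W$ be a stochastic $n\times n$ matrix which is a function of $x$. The *$k$-nearest neighbour rule* takes $W_{ij}=1/k$ for the $k$ points $x_j$ closest to $x_i$, including $x_i$ itself. Put
$$V(i)=\{j:W_{ij}>0\},\qquad V^*(j)=\{i:W_{ij}>0\},\qquad H_n=-\frac1n\sum_{i,j}W_{ij}\log W_{ij}.$$
We call $V(i)$ the *neighbourhood* of $i$ and its elements the *analogs* of $i$. The learned chain draws an analog and moves to its successor:
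$$\hat A(i,\sigma(j))=W_{ij}. \tag{2}$$

### 2.3 Filtering and smoothing recursions

Let $\hat b>0$ be an estimate of $b$ computed from the learning sequence, and let $\hat M_{s,t}=\prod_{u=s+1}^t\hat A\,\mathrm{diag}(\hat b(Y_u|x_i))_{i\le n}$. Started from the uniform law, the forward–backward algorithm returns the probability measure
$$\hat\pi_{t|T}\propto\sum_i(\mathbf 1^\top\hat M_{0,t})(i)\,(\hat M_{t,T}\mathbf 1)(i)\,\delta_{x_i}. \tag{3}$$
To obtain a density, set $\hat f_{t|T}=\chi_h*\hat\pi_{t|T}$, where $\chi_h=h^{-d}\chi(\cdot/h)$ and $\chi$ is a compactly supported Lipschitz probability density. On the cube, densities are extended by zero. The bandwidth $h\le1$ plays no part in the recursions.

Let $d_1$ be the Wasserstein distance of order one. The $f_{t|T}$ are uniformly bounded and Lipschitz on $\mathcal S$, so
$$\|\chi_h*f_{t|T}-f_{t|T}\|_1\le Ch,\qquad d_1(\hat\pi_{t|T},f_{t|T})\le C\big(h+\|\hat f_{t|T}-f_{t|T}\|_1\big). \tag{4}$$
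With $E_Y$ denoting the mean over the observed sequence, we study
$$R_n=\sup_{T\ge1}\ \max_{1\le t\le T}E_Y\|\hat f_{t|T}-f_{t|T}\|_1 .$$
This is a function of the learning sequence. Filtering is the case $t=T$.

Throughout, $n$ is large, $c$ and $C$ are positive constants independent of $n$ and $T$, and "w.h.p." means "with probability tending to one".

## 3 Convergence on a polynomial horizon

### 3.1 Hypothesis

We assume that the following holds for some $K\ge2$ and $\gamma>0$.

$[\mathcal W]$

1. $W_{ii}>0$, every non-zero entry of $W$ is at least $1/K$, and $|V^*(j)|\le K$ for all $j$.
2. W.h.p., $|x_i-x_j|\le n^{-\gamma}$ whenever $j\in V(i)$.

$[\mathcal B]$ W.h.p., $\sup|\hat b-b|\le n^{-\gamma}$.

The kernel estimate of Monbet et al. (2008, Lemma 1) satisfies $[\mathcal B]$ under their smoothness conditions.

We may take $\gamma\le1/(4d+4)$. By (P3), w.h.p. all cells of a grid with mesh of order $n^{-\gamma}$ have empirical frequencies within $n^{-1/4}$ of their probabilities. Hence, w.h.p.,
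$$d_1\Big(\frac1n\sum_i\delta_{x_i},f\Big)\le Cn^{-\gamma}. \tag{5}$$
The same argument gives $[\mathcal W]2$ for the $k$-nearest neighbour rule. This rule also satisfies $[\mathcal W]1$, since almost surely a point is among the $k$ nearest neighbours of at most $C_dk$ others (Stone 1977). It has $H_n=\log k$.

### 3.2 Law of the successors

In the density of $\hat s_1^n$, replace $f(s_1)$ by $a(s_1|s_n)$ and renormalize. This changes probabilities by bounded factors, so we may work under the new law. Given $x$, the cycle $\sigma$ then has probability proportional to $\prod_ja_{j\sigma(j)}$, where $a_{ji}=a(x_i|x_j)$. Put
$$\bar a(j,i)=\frac{a_{ji}}{nf(x_i)}.$$
A set $F$ of fewer than $n$ pairs $(j,i)$ is *admissible* if it forms disjoint directed chains. We write $F\subset\sigma$ when $\sigma(j)=i$ for all its pairs. The first lemma says that, even given all the learning states, a successor behaves like a fresh draw.

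**Lemma 1** *Let $F\cup\{(j,i)\}$ be admissible, with $(j,i)\notin F$, and let $\varpi=P(\sigma(j)=i\mid x,F\subset\sigma)$.*

*(i) If $|F|\le n/4$, then $c/n\le\varpi\le C/n$.*

*(ii) W.h.p., $x$ is such that $\varpi=(1+O(n^{-1/4}))\,\bar a(j,i)$ for all such $F,j,i$ with $|F|\le n^{1/4}$.*

*Proof of Lemma 1* Consider the maximal chain of $F$ which ends at $j$, starting at $j'$ say, and the one which starts at $i$, ending at $i'$ say. Either may be a single point. Delete both from $\sigma$ and condition on the remaining cycle. Its $n-|F|-2$ pairs outside $F$ are called gaps. We recover $\sigma$ by inserting the two chains in two gaps, or in the same gap in either order. Therefore the conditional probability of $\sigma(j)=i$ is
$$\frac{a_{ji}\,\Sigma(j',i')}{\Sigma(j',j)\,\Sigma(i,i')+O(n)},\qquad \Sigma(u,u')=\sum_{\text{gaps }(z,z')}\frac{a_{zu}a_{u'z'}}{a_{zz'}}.$$
Since $\Sigma$ is of order $n$, (i) follows.

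The variable $a(s|S_0)a(S_1|s')/a(S_1|S_0)$ has mean $f(s)$. By (P3) and a net in $(s,s')$, the event
$$\sup_{s,s'}\Big|\frac1n\sum_z\frac{a(s|x_z)\,a(x_{\sigma(z)}|s')}{a_{z\sigma(z)}}-f(s)\Big|\le n^{-1/4}$$
fails with probability at most $e^{-c\sqrt n}$. So, w.h.p., it fails with probability at most $e^{-2n^{1/3}}$ given $x$. By (i), $P(F\subset\sigma|x)\ge(c/n)^{|F|}$. Hence it fails with probability at most $e^{-n^{1/3}}$ given $x$ and $F\subset\sigma$. When it holds, $\Sigma(u,u')=nf(x_u)(1+O(n^{-1/4}))$, which gives (ii). □

From now on we fix $x$ satisfying $[\mathcal W]2$, (5) and Lemma 1(ii). The symbols $P$ and $E$ refer to $\sigma$ and $Y$, and all bounds are uniform in such $x$.

### 3.3 Sums over paths

Let $N\le n^{\gamma/4}$ and $\delta=Nn^{-\gamma}$. A *path* is a sequence $\omega=(i_0,j_1,i_1,\dots,j_N,i_N)$ with $j_t\in V(i_{t-1})$. It is *realized* if $F(\omega)=\{(j_t,i_t):1\le t\le N\}\subset\sigma$. It is *simple* if $V(i_0),\dots,V(i_N)$ are pairwise disjoint, in which case $F(\omega)$ is admissible. Define
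$$q(\omega)=\prod_{t=1}^N\bar a(i_{t-1},i_t),\qquad w_{s,t}(\omega)=\frac{\prod_{u=s+1}^tW_{i_{u-1}j_u}\,b(Y_u|x_{i_u})}{p(Y_{s+1}^t)}.$$
By $[\mathcal W]2$, $\bar a(j_t,i_t)=(1+O(n^{-\gamma}))\bar a(i_{t-1},i_t)$. So a simple path is realized with probability $(1+O(\delta))q(\omega)$.

Let $M_{s,t}$ be the matrix $\hat M_{s,t}$ computed with the true $b$ and divided by $p(Y_{s+1}^t)$. Its entry $(v,v')$ is the sum of $w_{s,t}$ over realized paths from $v$ to $v'$. The likelihood ratio $Z_{s,t}=n^{-1}\mathbf 1^\top M_{s,t}\mathbf 1$ satisfies $E_YZ_{s,t}=1$.

Suppose that $\log\Phi$ is $C$-Lipschitz in each variable. Replacing one sum at a time by an integral, with the help of (5), gives
$$\sum_{i_1,\dots,i_N}q(\omega)\,\Phi(x_{i_1},\dots,x_{i_N})=(1+O(\delta))\,E[\Phi(S_1^N)\mid S_0=x_{i_0}]. \tag{6}$$
Averaging over $i_0$ gives the stationary mean in the same way. Apply (6) to the first $N-1$ steps and bound the last one by $[\mathcal A]$. For all $v,v'$ and all observations, we get
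$$\frac cn\le\sum_{\omega:\,v\to v'}q(\omega)\,w_{0,N}(\omega)\le\frac Cn. \tag{7}$$

Let $\bar P$ be the measure on pairs $(\omega,y_1^N)$ with density $n^{-1}q(\omega)w_{0,N}(\omega)p(y_1^N)$.

**Lemma 2** *For $0\le s<t\le N$ and $u\ge0$,*
$$\bar P\big(|\log w_{s,t}-(\mathcal I-H_n)(t-s)|>C+u\big)\le Ce^{-cu^2/(t-s)}.$$

*Proof of Lemma 2* Normalizing the rows of $\bar a$ changes $\bar P$ by a factor $1+O(\delta)$. It makes $(i_t,Y_t,j_{t+1})$ a Markov chain with Dobrushin coefficient at most $1-c$. The function $\log w_{s,t}$ has bounded differences in these variables, so (P3) applies.

By (5), each $i_t$ is uniform up to a factor $1+O(\delta)$. The weights $W$ therefore contribute $-(t-s)H_n+O(N\delta)$ to the mean. The likelihood contributes $\mathcal I_{t-s}+O(N\delta)$. To see this, apply (6), for fixed observations, to $\Phi=\prod b\cdot\{\log(\prod b/p)+C(t-s)\}$. Finally $N\delta\to0$. □

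For the rest of Sect. 3 and in Sect. 4, we assume that $H_n\ge\mathcal I+2\alpha$ for a fixed $\alpha>0$.

The next lemma will be used in three situations. Let $U,U'\subset[n]$ be non-empty, and let $F_0$ be an admissible set of at most $n^{1/8}$ pairs. Assume that $F_0$ prescribes neither the successor of an element of $V(U)=\bigcup_{i\in U}V(i)$ nor the predecessor of an element of $U'$. Assume also that no chain of pairs of $F_0$ leads from $U'$ to $V(U)$.

Fix a *level* $\eta\in(0,1/4]$. A path from $U$ to $U'$ is *regular* if:

- it is simple;
- for $0<t<N$, $V(i_t)$ contains no index appearing in $F_0$;
- $w_{s,t}\le n^\eta e^{-\alpha(t-s)}$ for all $s<t$.

For such a path, $F_0\cup F(\omega)$ is a disjoint and admissible union. Let $\phi:\mathcal S\to[1,2]$ be 1-Lipschitz, let $1\le t_0\le N$, and put
$$X=\frac n{|U||U'|}\sum_{\substack{\omega:\,U\to U'\\ \text{regular, realized}}}w_{0,N}\,\phi(x_{i_{t_0}}),\qquad \bar X=\frac n{|U||U'|}\sum_{\omega:\,U\to U'}q\,w_{0,N}\,\phi(x_{i_{t_0}}).$$
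By (7), $c\le\bar X\le C$.

**Lemma 3** *Conditionally on $F_0\subset\sigma$,*
$$E(X-\bar X)^2\le C\big(N^2n^{-c\eta}+\Delta\big),\qquad \Delta=N^6n^{2\eta}\Big(\frac1{|U|}+\frac1{|U'|}+\frac{ne^{-\alpha N}}{|U||U'|}\Big). \tag{8}$$

*Proof of Lemma 3* Let $\bar X'$ be the part of $\bar X$ due to irregular paths. Changing $(i_t,j_{t+1})$ for a single $t$, or changing $i_N$, multiplies $q$ and every $w_{s,u}$ by bounded factors.

Applied at both ends, this remark compares our sum with $\bar P$. By Lemma 2 with $u=\eta\log n+\alpha(t-s)-C$, violations of the third condition contribute at most $CN^2n^{-c\eta}$ to $E_Y\bar X'$. Applied at interior dates, the remark bounds the contribution of the other two conditions by $CN^2n^{-7/8}$, apart from the paths with $V(i_0)\cap V(i_N)\ne\emptyset$. These contribute at most $C/|U|$, by (7). Thus $E_Y\bar X'\le C(N^2n^{-c\eta}+\Delta)$.

Now fix $Y$. Lemma 1 gives $E_\sigma X=(1+O(\delta))(\bar X-\bar X')$. It suffices to prove, for each regular $\omega$, that
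$$E_\sigma[X\mid F(\omega)\subset\sigma]\le(1+O(\delta))\bar X+C\Delta. \tag{9}$$
Indeed, (9) gives $E_\sigma X^2\le\bar X\,E_\sigma X+C(\delta+\Delta)$, and hence $E_\sigma(X-\bar X)^2\le C(\bar X'+\delta+\Delta)$.

Let $\omega'$ be a regular path which can be realized together with $\omega$. Call its step $t$ *old* if $j'_t$ is one of the $j_u$, and *new* otherwise. By Lemma 1, the conditional probability that $\omega'$ is realized is at most $(1+O(\delta))\prod_{t\text{ new}}\bar a(i'_{t-1},i'_t)$. The paths with no old step give the first term of (9).

Split any other $\omega'$ into maximal runs of old steps and maximal stretches of new steps. By (P1), $w_{0,N}(\omega')$ factorizes accordingly, up to a constant per piece.

As $\omega$ is simple, an old run must follow consecutive steps of $\omega$. There are at most $N^3$ choices for its dates and its position in $\omega$, and its weight is at most $n^\eta$. So it costs a factor $B=CN^3n^\eta$. It must also start in a set $V^*(j_u)$, of size at most $K$. By (7), a new stretch which must end in a set of size $m$ costs at most $Cm/n$.

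Take the normalization $n/(|U||U'|)$ into account. If $\omega'$ has a new step, then an old run at its beginning costs $B/|U|$, one at its end costs $B/|U'|$, and each other run costs $B/n\le1/2$. Summing over patterns with at least one old run gives at most $CB^2(1/|U|+1/|U'|)$. Finally, at most $K$ paths are entirely old, and each has weight at most $n^\eta e^{-\alpha N}$. This proves (9). □

### 3.4 Convergence of the posterior laws

Let $\tilde\pi_{t|T}$ be the measure (3) computed with the true $b$.

**Proposition 1** *There is $c_1\in(0,\gamma/4]$ such that, for $1\le t\le N\le n^{c_1}$ and every 1-Lipschitz $\phi:\mathcal S\to[1,2]$,*
$$E|Z_{0,N}-1|\le n^{-c_1},\qquad E|\tilde\pi_{t|N}(\phi)-f_{t|N}(\phi)|\le n^{-c_1}.$$

*Proof of Proposition 1* Use Lemma 3 with $U=U'=[n]$, $F_0=\emptyset$ and $\eta=1/4$, and write $X=X_\phi$. By (6), $\bar X=(1+O(\delta))f_{t|N}(\phi)$. So $E|X_\phi-f_{t|N}(\phi)|\le CN^3n^{-c}$. Moreover,
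$$0\le Z_{0,N}\,\tilde\pi_{t|N}(\phi)-X_\phi\le2(Z_{0,N}-X_1),$$
and $E(Z_{0,N}-X_1)=1-EX_1\le CN^3n^{-c}$. Taking $\phi=1$ gives the first bound. The second follows because $\tilde\pi_{t|N}(\phi)\le2$. □

## 4 Uniform convergence of the filtering and smoothing densities

We show that $M_{0,N}$ is nearly of rank one for some $N$ within the range of Proposition 1. Put $r=\lceil\log^3n\rceil$.

### 4.1 Spreading of the learned chain

We shall follow realized paths step by step, revealing $\sigma(j)$ when the analog $j$ is first used. Such a step is *new*. It is an *accident* if it leads to an index whose neighbourhood meets that of an index already visited. Two remarks will be used repeatedly.

- By Lemma 1(i), when $u\le\sqrt n$ indices have been visited, the next step is an accident with conditional probability at most $Cu/n$.
- A new step which is immediately followed by a step that is not new is an accident.

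Call $i$ *branching* if $|V(i)|\ge2$. Since $H_n\ge2\alpha$, at least $cn$ indices are branching. It follows that at least $cn$ indices $j$ have $|V^*(j)|\ge2$.

**Lemma 4** *Let $\varepsilon>0$. W.h.p., all entries of $\hat A^r$ are at most $n^{\varepsilon-1}$, and each row and each column of $\hat A^r$ has at least $n^{1-\varepsilon}$ non-zero entries.*

The proof uses several walkers in the same graph, as in Bordenave et al. (2018).

*Proof of Lemma 4* Let $\Omega$ be the event that any $l=\lceil C\log n\rceil$ consecutive indices on the cycle $\sigma$ include a branching one. By Lemma 1(i), $\Omega$ holds w.h.p. if $C$ is large.

Fix $v,v'$ and an integer $m>2/\varepsilon$. Run $m$ walks of length $r$ from $v$, one after the other and independently given $\sigma$. Count a new step to $v'$ as an accident too. Then $E[1_\Omega\hat A^r(v,v')^m]$ is the probability that $\Omega$ holds and all walks end at $v'$.

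The probability of $m$ or more accidents is at most $(Cm^2r^2/n)^m$. If a walk ends at $v'$, its last new step, when there is one, is an accident. It remains to bound the probability that some walk makes no new step, after fewer than $m$ accidents.

Let $D$ be the set of analogs used before that walk. Call a visited index *crowded* if it has at least two analogs in $D$. At least $|D|-m$ indices of $\sigma(D)$ were reached without accident, and they have disjoint neighbourhoods. All but at most $m$ of them have been left by a walk, so they have an analog in $D$. Hence at most $2m$ of them are crowded. Counting the other indices of $\sigma(D)$ and $v$, there are at most $3m+1$ crowded indices.

On $\Omega$, the moves $i\to\sigma(i)$ meet $3m+2$ distinct branching indices within $(3m+2)l$ steps. Unless a new step occurs first, one of these has an unused analog. Steps from non-branching indices have probability one. So, from any position, a new step occurs within $(3m+2)l$ steps with probability at least $K^{-3m-2}$. Therefore
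$$E[1_\Omega\hat A^r(v,v')^m]\le(Cm^2r^2/n)^m+me^{-c\log^2n}.$$
Markov's inequality and a union bound over $(v,v')$ give the bound on the entries, and hence the claim on the rows.

For the columns, apply the same argument to the walk which moves from $j$ to $\sigma^{-1}(i)$, with $i$ uniform in $V^*(j)$. We used only Lemma 1(i), $[\mathcal W]1$ and the number of branching indices, and these apply to that walk as well. □

**Lemma 5** *For each $\eta\in(0,1/4]$ there is $c_\eta>0$ such that*
$$\frac1n\sum_{v,v'}E\big[M_{0,2r}(v,v');\ M_{0,2r}(v,v')>n^{\eta-1}\big]\le n^{-c_\eta}, \tag{10}$$
$$\frac1{n^2}\sum_{v,v'}P\big(M_{0,r}(v,v')<n^{-\eta-1}\big)\le n^{-c_\eta}. \tag{11}$$

*Proof of Lemma 5* Take $\phi=1$. For (10), use Lemma 3 at level $\eta/4$, with $N=2r$, $F_0=\emptyset$, $U=\{v\}$ and $U'=\{v'\}$. It gives $EX^2\le Cr^6n^{\eta/2}$. With $M=nM_{0,2r}(v,v')\ge X$, we have
$$M1_{\{M>n^\eta\}}\le2(M-X)+4n^{-\eta}X^2.$$
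The average of $M-X$ over $(v,v')$ is $Z_{0,2r}-X_1$, where $X_1$ corresponds to $U=U'=[n]$ at the same level. Its mean is $1-EX_1$, which is polynomially small by (8). This proves (10).

For (11), draw $v$ and $v'$ uniformly, and let $m=\lfloor\eta\log n/(4\log(K\kappa^2))\rfloor$. Starting from $U_0=\{v\}$ and $U'_0=\{v'\}$, reveal, one pair at a time,
$$U_{s+1}=\sigma(V(U_s)),\qquad U'_{s+1}=V^*(\sigma^{-1}(U'_s)),\qquad s<m.$$
The set $F_0$ of revealed pairs has size at most $n^{1/8}$. Each revealed successor $i$ brings a set $V(i)$, and each revealed predecessor $j$ brings a set $V^*(j)$. Let $\Omega'$ be the event that all these sets, together with $V(v)$ and $\{v'\}$, are pairwise disjoint. By Lemma 1(i), $P(\Omega')\ge1-Cn^{-3/4}$. On $\Omega'$, the sets $F_0$, $U_m$ and $U'_m$ satisfy the conditions of Lemma 3.

While the sets remain disjoint, $|U_{s+1}|\ge(1+\xi_s)|U_s|$, where $\xi_s$ is the proportion of branching indices in $U_s$. For $s\ge1$, the earlier generations determine $|U_s|$, and given them $\xi_s$ has mean at least $c$. Since $(1+\xi)^{-1}\le1-\xi/2$ on $[0,1]$, we get $E[|U_m|^{-1};\Omega']\le Ce^{-cm}$. The same holds for $U'_m$.

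Apply (8) on the dates $(m,r-m]$, at a level small enough for $\Delta$ to be polynomially small in mean. Outside an event of polynomially small probability, $X\ge\bar X/2\ge c$. In that case,
$$M_{0,r}(v,v')\ge\kappa^{-4}(K\kappa^2)^{-2m}\sum_{u\in U_m,\,u'\in U'_m}M_{m,r-m}(u,u')\ge c\,n^{-1-\eta/2}.$$
□

### 4.2 Forgetting of boundary conditions

**Proposition 2** *For every $\xi>0$ there are $c>0$ and $N=N_n\in[r,n^\xi]$ such that, w.h.p., $\sigma$ has the following property. With $P_Y$-probability at least $1-n^{-c}$, the matrix $M=M_{0,N}$ is positive and*
$$\Big|\frac{M(v_1,u_1)M(v_2,u_2)}{M(v_1,u_2)M(v_2,u_1)}-1\Big|\le\frac1n\qquad\text{for all }v_1,v_2,u_1,u_2. \tag{12}$$

The cancellation in Step 3 is borrowed from the theory of filter stability on non-compact spaces (Kleptsyna and Veretennikov 2008; Douc et al. 2009).

*Proof of Proposition 2* Let $\eta=\min(\xi,c_1)/10$, $Q=\lceil n^{9\eta}\rceil$ and $N=4rQ$.

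*Step 1: a lower bound on all entries.* By (11), w.h.p. $\hat A^r$ has at most $n^{2-c_\eta/2}$ zero entries. Apply Lemma 4 with $\varepsilon<c_\eta/4$. The support of any row and the support of any column are then linked by a non-zero entry. Hence
$$\hat A^{3r}(v,v')\ge K^{-3r}\qquad\text{for all }v,v'. \tag{13}$$
It follows that $M(v,v')\ge e^{-Cr}Z_{3r,N-3r}$. By Proposition 1, w.h.p., all entries of $M$ exceed $e^{-Cr}/2$ with $P_Y$-probability at least $1-n^{-c_1/2}$.

*Step 2: good blocks.* Let $D$ be the set of rows of $M_{0,r}$ with at most $n/4$ entries below $n^{-1-\eta}$. Let $D'$ be the corresponding set of columns of $M_{r,2r}$. By (P1), the matrix $B=M_{0,2r}$ satisfies $B\ge n^{-1-3\eta}$ on $D\times D'$. By (11), the complements of $D$ and $D'$ have mean size at most $4n^{1-c_\eta}$.

Let $\eta'=\min(\eta,c_\eta/2)$. Call $(v,v')$ *good* if it lies in $D\times D'$ and $B(v,v')\le n^{\eta'-1}$, and *bad* otherwise. By (10),
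$$\frac1nE\sum_{\text{bad}}B(v,v')\le n^{-c_{\eta'}}+8n^{\eta'-c_\eta}.$$
So there is $\varepsilon>0$ such that, w.h.p., $n^{-1}E_Y\sum_{\text{bad}}B\le n^{-2\varepsilon}$. By Lemma 4, we may also assume that $\hat A^{2r}\le n^{\varepsilon-1}$ entrywise. Fix such a $\sigma$.

Cut $(0,N]$ into $2Q$ blocks of length $2r$. Define $B_l$, $D_l$, $D'_l$ and good pairs in block $l$ by translation. Call a path *exceptional* if its endpoints form a bad pair in at least $Q/4$ of the even blocks. Let $Z_v$ be the sum of row $v$ of $M$, and let $Z'_v$ be the part due to exceptional paths.

The quantity $E_YZ'_v$ is the probability of an exceptional path when the chain $\hat A$ starts at $v$ and emits the observations itself, with density $b$. Given the past up to the start of block $l-1$, its position at the start of block $l$ has a law bounded by $n^{\varepsilon-1}$. So block $l$ is bad with conditional probability at most $n^{-\varepsilon}$. Therefore
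$$E_YZ'_v\le2^Qn^{-\varepsilon Q/4}\le e^{-Q},\qquad E_YZ_v=1.$$
With $P_Y$-probability at least $1-2/n$, we have $Z_v\le n^2$ and $Z'_v\le n^2e^{-Q}$ for all $v$.

*Step 3: cancellation.* The $2\times2$ minors of $B_1\cdots B_{2Q}$ with rows $v_1,v_2$ are the coordinates of the row vector
$$(\delta_{(v_1,v_2)}-\delta_{(v_2,v_1)})\,(B_1\otimes B_1)\cdots(B_{2Q}\otimes B_{2Q}).$$
Each partial product is an antisymmetric function on $[n]^2$, so its sum over any set $D_l\times D_l$ vanishes. We may therefore replace every $B_l\otimes B_l$ by
$$B_l\otimes B_l-n^{-2-6\eta}\,\mathbf 1_{D_l\times D_l}\mathbf 1_{D'_l\times D'_l}^\top .$$
This matrix lies entrywise between $0$ and $B_l\otimes B_l$. On two good pairs it is at most $(1-n^{-8\eta})B_l\otimes B_l$.

Two non-exceptional paths are simultaneously good in at least $Q/2$ blocks. Since $M$ is a scalar multiple of $B_1\cdots B_{2Q}$, each of its minors with rows $v_1,v_2$ is at most, in absolute value,
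$$2\big\{(1-n^{-8\eta})^{Q/2}Z_{v_1}Z_{v_2}+Z'_{v_1}Z_{v_2}+Z_{v_1}Z'_{v_2}\big\}\le Cn^4e^{-n^\eta/2}.$$
Dividing by the square of the lower bound of Step 1 gives (12). □

### 4.3 Convergence of the smoothing densities

**Theorem 1** *Assume $[\mathcal A]$, $[\mathcal W]$, $[\mathcal B]$, and that $H_n\ge\mathcal I+2\alpha$ w.h.p. for some $\alpha>0$. There are $\vartheta>0$ and $C$ such that, for any bandwidths with $n^{-\vartheta}\le h\le1$,*
$$R_n\le Ch\qquad\text{w.h.p.}$$
*In particular, the $k$-nearest neighbour rule with a fixed $k>e^{\mathcal I}$ and $h=n^{-\vartheta}$ satisfies $R_n\le Cn^{-\vartheta}$ w.h.p.*

Each row of $\hat A$ has at most $K$ atoms, so the estimated kernel does not converge, even weakly. The horizon may be arbitrarily larger than $n$.

In contrast with Monbet et al. (2008), we bound $b$ from below and average over the observations, whose law defines $\mathcal I$. We make no claim of optimality for the exponent $\vartheta$.

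*Proof of Theorem 1* Take $N$ from Proposition 2 with $\xi=c_1/4$. By $[\mathcal B]$, on an interval of length at most $N$, the matrix $\hat M$ is proportional to $M$ up to entrywise factors $1+O(\delta)$.

Suppose that $t>N$ and that $M_{t-N,t}$ satisfies (12). Then $\mathbf 1^\top\hat M_{0,t}$ is proportional to $\mathbf 1^\top M_{t-N,t}$ up to factors $1+O(\delta)$, whatever the earlier observations. The same applies to $\hat M_{t,T}\mathbf 1$ when $T>t+N$.

So, with $P_Y$-probability at least $1-2n^{-c}$, the measure $\hat\pi_{t|T}$ is within $O(\delta)$ in total variation of the measure $\tilde\pi$ computed on the window $((t-N)_+,\min(T,t+N)]$. By (P2), $f_{t|T}$ is within $Ce^{-cN}$ of the true smoothing density on this window. Stationarity and (4) give, w.h.p.,
$$R_n\le Ch+Cn^{-c}+\sum_{t=1}^N\sum_{T=t}^{t+N}E_Y\|\chi_h*(\tilde\pi_{t|T}-f_{t|T})\|_1 .$$
Apply Proposition 1 to the functions $1+ch^{d+1}\chi_h(s-\cdot)$ and integrate in $s$. The double sum has mean at most $Ch^{-d-1}n^{-c_1/2}$. For $\vartheta$ small, both this quantity and $n^{-c}$ are $o(h)$. □

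## 5 Below the threshold

### 5.1 Failure of convergence

**Theorem 2** *Assume $[\mathcal A]$.*

*(i) Assume $[\mathcal W]$, $[\mathcal B]$, $h\to0$, and that $H_n\le\mathcal I-2\alpha$ w.h.p. for some $\alpha>0$. Then $R_n\ge c$ w.h.p. for some $c>0$, even if the supremum is restricted to $t=T$.*

*(ii) Take any Markov chain on $n$ points of $\mathcal S$ with at most $k$ successors per state, any initial law and any positive emission function, all chosen independently of $Y$. For every $T$, the resulting smoothing laws satisfy*
$$\frac1T\sum_{t=1}^TE_Y\,d_1(\hat\pi_{t|T},f_{t|T})\ge\kappa^{-2}\Big(\mathcal I-\log k-\frac{\log n}T\Big).$$

Part (ii) also covers chains designed with full knowledge of the model. It is a form of Shannon's converse for source coding.

*Proof of Theorem 2* (i) Let $N=\lceil2\alpha^{-1}\log n\rceil$. Let $X$ be the part of $Z_{0,N}$ due to simple paths with $w_{0,N}\ge n^2$. By Lemmas 1 and 2, $EX\ge1-n^{-c}$, so $E(Z_{0,N}-X)\le n^{-c}$. But $X$ is either zero or at least $n$, so $P(X>0)\le1/n$. Hence $Z_{0,N}\le n^{-c/2}$ w.h.p. In particular, $E_Y|\log Z_{0,N}|\ge cN$ w.h.p.

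In any state space model, the mean of $1/b(Y_t|\cdot)$ under the filter is the inverse of the predictive density of $Y_t$. Apply this to the true model and to the learned model. Using $[\mathcal B]$, we get
$$|\log Z_{0,N}|\le C\sum_{t=1}^N\big\{d_1(\hat\pi_{t|t},f_{t|t})+n^{-\gamma}\big\}.$$
The claim follows from (4).

(ii) The chain has at most $nk^T$ trajectories. For each of them, $\prod_tb(Y_t|s_t)/p(Y_1^T)$ has mean one. By Jensen's inequality,
$$E_Y\sum_t\hat\pi_{t|T}(\log b(Y_t|\cdot))\le E_Y\max_{\text{trajectories}}\sum_t\log b(Y_t|s_t)\le E\log p(Y_1^T)+\log(nk^T).$$
With $f_{t|T}$ in place of $\hat\pi_{t|T}$, the left side equals $E\log p(Y_1^T)+\mathcal I_T$. Since $\mathcal I_T\ge T\mathcal I$ and $\log b(y|\cdot)$ is $\kappa^2$-Lipschitz, the bound follows. □

### 5.2 The tempered limit

We now use the $k$-nearest neighbour rule with $2\le k\le e^{\mathcal I}$. Extend $Y$ to all integer dates, and let $S'$ be an independent copy of the state chain.

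A *local function* is a bounded measurable $G(s,y_{-m}^m)$ which is Lipschitz in $s$, uniformly in the other variables. Put $G_t(s)=G(s,Y_{t-m}^{t+m})$ and
$$z^G_{s,t}=E\Big[\exp\sum_{u=s+1}^tG_u(S'_u)\,\Big|\,Y\Big],\qquad \Lambda(G)=\lim_{T\to\infty}\frac1TE\log z^G_{0,T}.$$
By (P1), $E\log z^G_{0,T}=T\Lambda(G)+O(1)$. By (P3), $T^{-1}\log z^G_{0,T}\to\Lambda(G)$ almost surely.

Let $\pi^G$ be the law of $S'_0$, given $Y$, tilted by $\exp\sum_{|u|\le T}G_u(S'_u)$, in the limit $T\to\infty$. By (P2), this limit exists, and the derivatives of $T^{-1}E\log z_{0,T}^{G+\lambda\psi}$ converge uniformly in $\lambda$. Thus $\lambda\mapsto\Lambda(G+\lambda\psi)$ is continuously differentiable, with
$$\frac d{d\lambda}\Lambda(G+\lambda\psi)=E\,\pi^{G+\lambda\psi}(\psi_0). \tag{14}$$

For $G=\beta\log b(y_0|s)$, write $\Lambda(\beta)$ and $\pi^\beta$. So $\pi^\beta$ is the stationary smoother with likelihood $b^\beta$. The continuous function $J(\beta)=\beta\Lambda'(\beta)-\Lambda(\beta)$ satisfies $J(0)=0$ and $J(1)=\mathcal I$. From now on, $\beta\in(0,1]$ is the smallest positive solution of
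$$J(\beta)=\log k.$$
Put $L=\lceil\log^4n\rceil$. In the next two lemmas, "w.h.p." refers to $\sigma$ and $Y$ jointly.

**Lemma 6** *Let $G$ be a local function and let $\Theta>\max\{\log k+\Lambda(G),\ \max_sEG_0(s)\}$. Then, w.h.p.,*
$$\sum_{\omega\text{ realized, of length }L}\exp\sum_{t=1}^LG_t(x_{i_t})\le e^{\Theta L+o(L)}.$$

*Proof of Lemma 6* In this proof, the weight of a piece of path is $\exp\sum G_t(x_{i_t})$, the sum being taken over its dates. A *lasso* is a realized path stopped when it first revisits an index. Let $m=\lfloor\log^{1/3}n\rfloor$, and call a cycle of $\hat A$ *short* if its length is at most $m$. The following hold w.h.p., for all $0\le s<t\le L$.

(a) *On the dates $(s,t]$, the realized paths without a repeated index have total weight at most $nL^Ce^{\Theta(t-s)}$, and the lassos have total weight at most $L^Ce^{\Theta(t-s)}$.*

By Lemma 1 and (6), the first total has mean at most $Cnk^{t-s}z^G_{s,t}$ given $Y$. A lasso either returns to its origin by a new step, or its last step reuses an analog. In both cases one index is confined to at most $KL$ values, which gains a factor $CL/n$. By (P3), w.h.p. $k^{t-s}z^G_{s,t}\le L^Ce^{\Theta(t-s)}$ for all $s,t$. Markov's inequality and a union bound give (a).

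(b) *A path which turns around a short cycle during $(s,t]$ has weight at most $e^{Cm}e^{\Theta(t-s)}$.*

By Lemma 1(i), the mean number of rooted short cycles is at most $Cmk^m$. They are independent of $Y$, so (P3) and a union bound give (b).

(c) *A lasso which starts on a short cycle, and whose first step does not follow this cycle, has length greater than $m^2$.*

The probability that some realized path of length $m+m^2$ has two accidents is at most $nk^{m+m^2}(Cm^4/n)^2$, which tends to zero. If (c) failed, we could go once around the cycle and then follow the lasso. Closing the cycle is one accident. If the first step of the lasso is not new, two indices of the cycle share an analog, and this is a second accident. If it is new, the last new step of the lasso is a second accident, because its final step is not new.

Now cut any realized path of length $L$ as follows. Take its first lasso. If the cycle of this lasso is short, take next the maximal *winding*, possibly empty, during which the path keeps following that cycle. Repeat. The last piece has no repeated index.

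By (c), there are at most $1+L/m^2$ windings. A lasso whose cycle is not short has length greater than $m$. So there are $O(L/m)$ pieces in all, and $L^{O(L/m)}$ choices for their dates and types. By (a) and (b), the total weight is at most $n\exp\{\Theta L+O(L\log L/m)\}$. □

**Lemma 7** *Let $\theta<\Lambda'(\beta)$. W.h.p., some realized path of length $L$ has score $\sum_t\log b(Y_t|x_{i_t})\ge\theta L$.*

The proof uses an embedded branching process, as in tree coding (Jelinek 1969).

*Proof of Lemma 7* Choose $0<\beta'<\beta$ and $\theta'$ with $\theta<\theta'<\Lambda'(\beta')$. The Gärtner–Ellis theorem gives a large deviation principle whenever the normalized log-Laplace transforms converge to a finite differentiable function on $\mathbb R$ (Dembo and Zeitouni 1998, Theorem 2.3.6). Applied given $Y$, it yields, almost surely as $l\to\infty$,
$$P\Big(\sum_{t\le l}\log b(Y_t|S'_t)>\theta'l+1\,\Big|\,Y\Big)\ge e^{-lJ(\beta')-o(l)}.$$
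Let $\varepsilon>0$. Since $J(\beta')<\log k$, we can fix $l\ge2$ such that the left side is at least $3\kappa^2k^{-l}$ with $P_Y$-probability at least $1-\varepsilon$. Call such a block of $l$ observations *favourable*.

In a favourable block, a path of length $l$ is *successful* if its score exceeds $\theta'l$. In other blocks, all paths are successful. Apply (6) to one plus a Lipschitz function of the score which rises from $0$ to $1$ on $[\theta'l,\theta'l+1]$. This shows that the successful paths from any given index have total $q$-mass at least $3-o(1)$.

Start from $m=\lceil\log^2n\rceil$ indices with disjoint neighbourhoods. Reveal their trees of depth $l$ one after the other. Keep $m$ successful paths, and repeat from their endpoints in the next block. Only $O(\log^6n)$ pairs are revealed, so w.h.p. there is no accident.

Until the first accident, Lemma 1 shows that each tree has at least two successful paths in conditional mean. It has at most $k^l$. By Azuma's inequality, the probability that a block yields fewer than $m$ of them, without any accident, is at most $e^{-cm}$. So the procedure reaches time $L$ w.h.p.

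By the ergodic theorem, w.h.p. at most a proportion $2\varepsilon$ of the blocks are unfavourable. The surviving paths then have score at least $(\theta'-C\varepsilon)L$, and we take $\varepsilon$ small. □

Let $\ell=\max_sE\log b(Y_0|s)$ be the mean score of the best constant trajectory.

**Theorem 3** *Assume $[\mathcal A]$ and $[\mathcal B]$. Use the $k$-nearest neighbour rule with $2\le k\le e^{\mathcal I}$, and let $T=T_n\ge\log^5n$. If $\Lambda'(\beta)>\ell$, then for every local function $\psi$,*
$$\frac1T\sum_{t=1}^T\hat\pi_{t|T}(\psi_t)\longrightarrow E\,\pi^\beta(\psi_0)\qquad\text{in probability.} \tag{15}$$
*If $\Lambda'(\beta)<\ell$, then (15) fails for $\psi=\log b$.*

Thus, under the first condition, a shortage of analogs acts on long-run statistics as a tempering of the likelihood.

When $k=e^{\mathcal I}$, we have $\Lambda'(\beta)=\Lambda'(1)$, because the Legendre transform of $\Lambda$ is strictly increasing to the right of its zero. Moreover $\Lambda'(1)=\Lambda(1)+\mathcal I>\ell$, so (15) holds. We do not know whether $R_n\to0$ in this critical case.

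*Proof of Theorem 3* Define the convex function
$$\Xi(\lambda)=\frac1T\log\sum_{\omega\text{ realized, of length }T}\exp\sum_{t=1}^T\big\{\log\hat b(Y_t|x_{i_t})+\lambda\psi_t(x_{i_t})\big\}.$$
The left side of (15) is $\Xi'(0)$. Replacing $\hat b$ by $b$ changes $\Xi$ by $O(n^{-\gamma})$.

Cut $(0,T]$ into blocks of length $L$. The logarithm of the sum in Lemma 6 and the best score in Lemma 7 are $O(L)$, and their laws are the same in all blocks. Hence both lemmas extend, in probability, to averages over the blocks.

Property (13) holds here: it concerns only the states, and we may apply Sect. 4 to the model with $b\equiv1$. So the paths of Lemma 7 can be joined at a cost $O(r)=o(L)$ per block. This gives
$$\Xi(0)\ge\Lambda'(\beta)-o_P(1).$$
Next use the inequality $\sum u_i\le(\sum u_i^\beta)^{1/\beta}$, and Lemma 6 with $G^\lambda=\beta(\log b+\lambda\psi)$. This gives
$$\Xi(\lambda)\le\beta^{-1}\max\big\{\log k+\Lambda(G^\lambda),\ \max_sEG^\lambda_0(s)\big\}+o_P(1).$$

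At $\lambda=0$, the two terms of the maximum are $\beta\Lambda'(\beta)$ and $\beta\ell$. If $\Lambda'(\beta)>\ell$, the first term is the larger for all small $\lambda$, and the two bounds on $\Xi$ agree at $\lambda=0$. By convexity, $\Xi'(0)$ then converges to the derivative at $0$ of $\beta^{-1}\Lambda(G^\lambda)$. By (14), this derivative is $E\pi^\beta(\psi_0)$.

Suppose now that $\Lambda'(\beta)<\ell$, so that $\beta<1$. Fix $\varepsilon>0$. The number of pairs $(j,i)$ with $j\in V(i)\setminus\{i\}$ and $E_Y\log b(Y_0|x_i)>\ell-\varepsilon$ is of order $n$. By Lemma 1(i), the number of those with $\sigma(j)=i$ has mean at least $c$ and second moment at most $C$. So, with probability bounded away from zero, $\hat A(i,i)>0$ for such an $i$. The constant path then gives $\Xi(0)\ge\ell-\varepsilon-o_P(1)$.

For $\psi=\log b$, Lemma 6 gives $\Xi(\beta-1)\le\beta\ell+o_P(1)$. By convexity, $\Xi'(0)\ge\ell-\varepsilon/(1-\beta)-o_P(1)$ on the above event. For small $\varepsilon$, this exceeds $\Lambda'(\beta)=E\pi^\beta(\psi_0)$. □

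## 6 Application to the von Mises model

The simulations of Monbet et al. (2008) use states and observations on the circle, with
$$a(s'|s)\propto e^{\rho\cos(s'-s)},\qquad b(y|s)\propto e^{\rho'\cos(y-s)},$$
and $\rho=\rho'=1$. Assumption $[\mathcal A]$ holds for all $\rho,\rho'>0$. The rate $\mathcal I$ is positive, since it is at least the conditional mutual information of $S_1$ and $Y_1$ given $S_0$. With $I_0,I_1$ the modified Bessel functions,
$$\mathcal I\le\mathcal I_1=\rho'\,\frac{I_1(\rho')}{I_0(\rho')}-\log I_0(\rho').$$

For $\rho'=1$, this is about $0.21$, which is less than $\log2$. By Theorems 1 and 2, the smallest consistent rule is then $k=2$, for every $\rho$. It suffices that each learning state can move to its own successor or to that of its nearest neighbour.

For fixed $\rho$ and $\rho'\to\infty$, the bounds on $a/f$ give $\mathcal I=\mathcal I_1+O(1)=\frac12\log\rho'+O(1)$. The critical number of neighbours is then of order $\sqrt{\rho'}$, so more precise observations require more analogs.
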